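# Approximation Algorithms for Lost-Sales Inventory Models with Congested Supply Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give worst-case performance guarantees for lost-sales inventory models in which orders pass through a line of capacitated stations, so that lead times depend on the orders themselves.

For Poisson demand, exponential stations, constant travel times and a common holding cost rate, we show that a randomized *dual-balancing policy* has at most twice the optimal long-run average cost. This holds for any number of stations and any rates and travel times, even after the lost sales imposed by the bottleneck are subtracted. It also gives a 2-approximation for admission control to exponential queues in series with a common holding cost rate. If orders of any size can be placed at any time, with a positive first travel time and a fixed cost per order, the guarantee is 3.

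We also treat periodic-review lines with i.i.d. demands, arbitrary exogenous capacity processes, and nondecreasing holding cost rates that are also charged in transit. There we obtain a guarantee of $2m+1$ on the total cost, where $m$ is the number of distinct positive holding cost rates.

*Key words:* inventory; approximation algorithms; lost sales; tandem queues; dual-balancing

*MSC2020 subject classification:* Primary: 90B05; Secondary: 60K25, 68W25

## 1. Introduction

In this paper we study how to replenish a stock that loses unmet demand when its supply system is congested. Each unit ordered passes through several stations, and at each of them it waits behind the units ordered earlier. Ordering too little starves the slowest station, whose lost output is never recovered. Ordering too much builds queues and lengthens the lead time. In queueing terms, this is the problem of controlling the input to a series of queues.

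The dynamic program records every queue length and every unit in transit, so its size is exponential in the length of the line. Much of the literature therefore concerns structural properties or short lines. Ghoneim and Stidham [5] established monotonicity of optimal admission to two queues in series, and Weber and Stidham [20] obtained monotonicity results for longer lines. Veatch and Wein [18] studied the optimal control of a two-station production and inventory system, and Wein [21] treated input control for two stations in heavy traffic. A widely used heuristic is the base-stock, or CONWIP, rule of Spearman, Woodruff and Hopp [16]. Bergquist and Elmachtoub [2] give worst-case guarantees for static pricing at a single station. We know of no earlier policy with a constant guarantee on cost for lines of arbitrary length.

More is known when lead times do not depend on the orders. Levi, Pál, Roundy and Shmoys [10] introduced dual-balancing policies for backlogged demand. These were extended to capacities [11], several echelons [12] and fixed ordering costs [13]. Our starting point is the theorem of Levi, Janakiraman and Nagarajan [9] that dual-balancing has a guarantee of 2 under lost sales, for independent demands and certain autoregressive ones. They allow a capacity on each order and exogenous non-crossing lead times, but their orders never queue after being placed. For Poisson demand and a constant lead time, better constants have since been proved by Xin [22], asymptotically, and by Hu [6]. For serial systems with lost sales, Huh and Janakiraman [7] describe the structure of optimal policies.

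The analysis in [9] must deal with the fact that, when an order is placed, it is not yet known whether the policy is ahead of the optimal policy or behind it. For independent demands it uses the observation that the policy can move ahead only by running out of stock, which leaves it in the lowest possible state. In a line this observation fails, because one station can be empty while the others are full.

We replace it by two steps. First, we compute backward in time the latest production schedule that never starves the bottleneck. On every sample path, the line has the same output as a single *hidden shelf* facing the requirements of this schedule, followed by uncontrolled queues. This uses the interchangeability of exponential queues [19, 17, 15]. The global amortization of [9] can then be applied to the hidden shelf.

Second, the past demands of the hidden shelf depend on the future of the real line, so no policy observes them. We show that, given what a policy does observe, they are increasing functions of independent random variables, and the time that a new unit spends in the line is a decreasing function of the same variables. This yields the correlation inequalities that the amortization needs.

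Our main result, Theorem 3.1, is a guarantee of 2 for Poisson demand and any line of exponential stations with constant travel times and a common holding cost rate. It applies to the cost in excess of the lost sales imposed by the bottleneck. By that measure, the best base-stock policy has no constant guarantee. Theorem 5.2 drops the exponential assumption and allows holding costs that rise along the line, with every station controlled. Its guarantee is $2m+1$ for $m$ distinct positive holding cost rates. It requires i.i.d. demands and applies to the total cost, including holding in transit. Neither theorem covers the nonstationary demands of [9].

Section 2 describes the model. Section 3 presents the policy and its analysis, Section 4 discusses computation, and Section 5 contains the extensions.

## 2. The Lost-Sales Model with a Supply Line

There are stations $0,1,\dots,K$, where $K\ge1$. Station $k$ has a Poisson clock of rate $\mu_k>0$, and the clocks are independent.

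(i) Station $0$ is the supplier. Each of its rings is an *opportunity*. The policy either accepts it, which sends one unit into the line, or declines it.

(ii) A unit that leaves station $k-1$ travels along *leg* $k$ and reaches station $k$ after a constant time $L_k\ge0$.

(iii) For $k\ge1$, a ring at station $k$ releases the oldest unit there, if there is one.

(iv) Station $K$ is the shelf, and its rings are the demands. A demand that finds the shelf empty is lost.

The system is empty at time $0$. Each unit at stations $1,\dots,K$ costs $h>0$ per unit of time, and each lost sale costs $p>0$. A policy may use the past of all the clocks and independent randomization. We write $\mathcal F_t$ for the information at time $t$.

Let $\lambda=\min_k\mu_k$, and let the *bottleneck* $b$ be the first station with $\mu_b=\lambda$. No policy sells at a rate above $\lambda$. We define $\mathcal C(P)$ as the upper long-run average expected cost of policy $P$, minus the unavoidable amount $p(\mu_K-\lambda)$. A guarantee for $\mathcal C$ implies the same guarantee for the total cost. It does so also for admission control, where $p$ is charged per declined opportunity and the unavoidable amount is $p(\mu_0-\lambda)$.

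### 2.1 Dynamics

The state consists of $K$ queue lengths and the positions of all units in transit. Even without travel times, there are $\binom{y+K}{K}$ states with at most $y$ units. We work with sample paths instead.

Put $\ell_k=L_1+\dots+L_k$ and $\ell=\ell_K$. Let $N_k(t)$ and $X_k(t)$ count the rings and the departures at station $k$ during the real times $(\ell_k,\ell_k+t]$. Thus $X_0$ counts orders and $X_K$ counts sales. We extend the clocks to the whole real line and put $X_k(t)=0$ for $t\le0$. The shift removes the travel times from the dynamics and turns them into delays in information. At time $t$, a policy knows $N_k$ only up to
$$t_k=t-\ell_k,\qquad t=t_0\ge t_1\ge\dots\ge t_K .$$

Write $F(s,r]=F(r)-F(s)$, and call the jump times of $F$ its *points*. The standard formula for the output of a queue is
$$X_k(r)=\min_{s\le r}\{X_{k-1}(s)+N_k(s,r]\}.\tag{1}$$
Define the associative product
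$$(F\otimes F')(s,r]=\min_{s\le u\le r}\{F(s,u]+F'(u,r]\},$$
and let $S_k=N_k\otimes\dots\otimes N_K$. Then $S_k(s,r]$ is the minimum of $\sum_{j\ge k}N_j(s_{j-1},s_j]$ over all *routes* $s=s_{k-1}\le s_k\le\dots\le s_K=r$. Since $X_0(s,u]\le N_0(s,u]$,
$$X_K(r)=\min_{s\le r}\{X_0(s)+S_1(s,r]\}=\min_{s\le r}\{X_0(s)+S_0(s,r]\}.\tag{2}$$
A bounded shift does not change long-run averages, so
$$\mathcal C(P)=\limsup_{T\to\infty}\frac1T\,E\Big[h\int_0^T(X_0-X_K)\,dt+p\big(\lambda T-X_K(T)\big)\Big].\tag{3}$$
Idling a station $k\ge1$ can only lower $X_K$, so allowing it would not improve the optimum.

## 3. Dual-Balancing Policy for the Supply Line

We first describe the policy. We then construct the hidden shelf and use it in the worst-case analysis.

### 3.1 Dual-Balancing Policy

Define the *requirements* by $R_b=N_b$ and
$$R_k(u)=\max_{s\ge u}\{R_{k+1}(s)-N_k(u,s]\},\qquad k=b-1,\dots,0.\tag{4}$$
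This is the output that station $k$ needs by time $u$ in order to meet the later requirements of station $k+1$. Lemma 3.1 shows that it is finite. Let
$$C(t)=R_0(t)-R_0(0),\qquad \Lambda(t)=\max_{0\le s\le t}\{C(s)-X_0(s)\}.$$
The quantity $\Lambda(t)$ is the bottleneck output that the decisions up to time $t$ have lost for good. It extends the forced costs of [11] and [9, Section 5.2].

Call an opportunity at time $t$ *critical* if declining it would increase $\Lambda$. This is the event
$$\mathcal E_t=\big\{C(s,t]>X_0(t-)-X_0(s)\ \text{ for all } s\in[0,t)\big\}.\tag{5}$$
If the opportunity is accepted, then by (2) the new unit is sold at the shifted time
$$\tau_t=\inf\big\{r\ge t:\ X_0(s)+S_0(s,r]\ge X_0(t-)+1\ \text{ for all } s<t\big\}.\tag{6}$$
The unit spends $\tau_t-t$ time units at the stations, whatever is ordered later. Put
$$\pi_t=p\Pr(\mathcal E_t\mid\mathcal F_t),\qquad H_t=h\,E[\tau_t-t\mid\mathcal F_t].$$

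The *dual-balancing policy* $B$ accepts the opportunity with probability
$$a_t=\frac{\pi_t}{\pi_t+H_t}.$$
The expected holding cost and the expected forced penalty of the decision then have the common value
$$Z_t=a_tH_t=(1-a_t)\pi_t .$$
Section 4 shows that $a_t$ depends only on the current state.

### 3.2 The Hidden Shelf

For $k<b$, let $W_k=R_k-R_{k+1}\ge0$ and $V_k=N_k-W_k$. Equation (4) gives three kinds of events.

(a) At a point of $R_{k+1}$, the process $W_k$ falls by one.

(b) At a point $u$ of $N_k$ with $W_k(u)>0$, it rises by one.

(c) At a point $u$ of $N_k$ with $W_k(u)=0$, it stays at zero.

The points of $R_k$ are those of kind (b), and the points of $V_k$ are those of kinds (a) and (c). Hence $W_k$ is a queue in two ways. Read backward in time, it has arrivals $R_{k+1}$, clock $N_k$ and departures $R_k$. Read forward, it has arrivals $R_k$, clock $V_k$ and departures $R_{k+1}$.

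The next two lemmas are forms of Burke's theorem and of the interchange identity [3, 17, 15]. We include their short proofs.

**LEMMA 3.1** *Fix $u$ and $k<b$. The variable $W_k(u)$ and the points of $R_k$ and $V_k$ after $u$ are determined by the points of $R_{k+1}$ and $N_k$ after $u$. If the latter are independent Poisson processes of rates $\lambda$ and $\mu_k$, then the former three objects are independent, $\Pr(W_k(u)\ge j)=(\lambda/\mu_k)^j$, and $R_k$ and $V_k$ are Poisson with rates $\lambda$ and $\mu_k$.*

PROOF. The first claim follows from (4). For the second, extend the two inputs to the whole line. Since $\lambda<\mu_k$, the process $W_k$ read backward is a stationary $M/M/1$ queue. This chain is reversible, also when the events (c) are recorded as transitions from $0$ to $0$. Read forward, it therefore has events (b) at rate $\lambda$ and events (a) or (c) at rate $\mu_k$, in every state. These form independent Poisson processes, independent of the state at time $u$. □

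By downward induction, each $R_k$ is Poisson of rate $\lambda$ and depends only on $N_k,\dots,N_b$, and each $V_k$ is Poisson of rate $\mu_k$. Every point of $C$ is a point of $N_0$.

**LEMMA 3.2** *For $k<b$, we have $N_k\otimes R_{k+1}=R_k\otimes V_k$.*

PROOF. Let $f=R_{k+1}-N_k$ and $g(u)=\max_{v\ge u}f(v)$. Then $R_k=N_k+g$ and $V_k=R_{k+1}-g$. Fix $s\le r$, and let $\bar f$ be the maximum of $f$ on $[s,r]$. After substitution, the claim reads
$$\min_{s\le u\le r}\{2g(u)-f(u)\}=g(s)+g(r)-\bar f .$$
If $\bar f\le g(r)$, then $g$ is constant on $[s,r]$ and the equality holds. Otherwise $g(s)=\bar f$, and the right side is $g(r)$. We always have $2g(u)-f(u)\ge g(u)\ge g(r)$. Since $f$ has unit jumps, equality holds at the time in $(s,r]$ when $f$ last falls from above $g(r)$. □

Repeated application of Lemma 3.2 gives, for $k\le b$,
$$S_k=R_k\otimes V_k\otimes\dots\otimes V_{b-1}\otimes N_{b+1}\otimes\dots\otimes N_K .\tag{7}$$
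Write $S_0=R_0\otimes\hat S$ accordingly. By (2), for $r\ge0$,
$$X_K(r)=\min_{0\le s\le r}\{G(s)+\hat S(s,r]\},\tag{8}$$
where
$$G(s)=\min_{0\le u\le s}\{X_0(u)+C(u,s]\}=C(s)-\Lambda(s).$$
Thus $G$ and $\Lambda$ are the sales and the lost sales of a shelf with supply $X_0$ and demand $C$. This is the hidden shelf. Neither $C$ nor $\hat S$ depends on the policy.

**LEMMA 3.3** *For every policy $P$,*
$$\mathcal C(P)=\limsup_{T\to\infty}\frac1T\,E\Big[h\int_0^T(X_0-X_K)\,dt+p\Lambda(T)\Big].$$
*Moreover, $\mathcal C(B)\le2\limsup_T z(T)/T$, where $z(T)$ is the expected sum of $Z_t$ over the opportunities in $(0,T]$.*

PROOF. We have $E[C(T)]=\lambda T$, and (8) gives
$$0\le G(T)-X_K(T)\le\max_{0\le s\le T}\{C(s,T]-\hat S(s,T]\}.$$
Each factor of $\hat S$ is Poisson with rate at least $\lambda$. The right side is therefore at most twice the sum, over these factors and $C$, of their largest deviations from their means on $[0,T]$. By Doob's inequality its expectation is $O(\sqrt T)$. The first claim now follows from (3).

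Under $B$, the units ordered by time $T$ have total expected holding cost $z(T)$, and $pE[\Lambda(T)]=z(T)$. □

### 3.3 Analysis

Run $B$ and an arbitrary policy $P$ on the same clocks. Quantities of $P$ carry a star, and those of $B$ do not. We include in $\mathcal F_t$ the randomization of $P$ and the earlier coins of $B$. This does not change $\pi_t$ or $H_t$. Define
$$M(t)=\max_{0\le s\le t}\{\Lambda(s)-\Lambda^*(s)\}.$$
Let $\mathcal T_\Pi$ be the set of opportunities $t$ with
$$X_0(t-)+M(t-)\ge X_0^*(t),$$
and let $\mathcal T_H$ be the set of the remaining ones. The next two lemmas hold on every sample path. They carry the amortization of [9, Lemmas 3.2 and 3.3] over to the hidden shelf.

**LEMMA 3.4** *The units that $B$ orders at times in $\mathcal T_H$ can be matched to distinct units of $P$ that are ordered no later and sold no earlier.*

PROOF. Suppose that $B$ orders its $n$th unit at $t\in\mathcal T_H$, and put $d=M(t-)$. Then $n+d\le X_0^*(t)$, and we match the unit to unit $n+d$ of $P$. The matching is one-to-one because $M$ is nondecreasing.

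For $s<t$ we have $G(s)\ge G^*(s)-d$. For $s\ge t$, splitting the minimum that defines $G$ at $t$ gives
$$G(s)\ge\min\{n,\ C(s)-\Lambda(t-)\}\ge\min\{n,\ G^*(s)-d\}.$$
By (8), $X_K(r)\ge\min\{n,X_K^*(r)-d\}$ for all $r$. So $B$ has sold unit $n$ by the time $P$ sells unit $n+d$. □

**LEMMA 3.5** *The total increase of $\Lambda$ at times in $\mathcal T_\Pi\cap(0,T]$ is at most $\Lambda^*(T)$.*

PROOF. At $t\in\mathcal T_\Pi$,
$$C(t)-X_0(t)\le C(t)-X^*_0(t)+M(t-)\le\Lambda^*(t)+M(t-),$$
so $M$ does not increase. At $t\in\mathcal T_H$, it increases by no more than $\Lambda$ does. Both are constant between opportunities. Hence $\Lambda(T)-\Lambda^*(T)$, which is at most $M(T)$, is at most the increase of $\Lambda$ on $\mathcal T_H\cap(0,T]$. □

The event $\{t\in\mathcal T_H\}$ is in general not determined by $\mathcal F_t$. We must show that conditioning on it, or on its complement, does not lower the cost that is charged to $P$. This is the central step. The independence in the next lemma parallels the Burke property along staircase paths in last-passage percolation [1].

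Fix the $i$th opportunity, and let $t$ be its time. Let $\xi$ consist of

- the variables $W_k(t_k)$, for $k<b$;
- the sets of points of $R_{k+1}$ in $(t_{k+1},t_k]$, for $k<b$.

Let $\eta$ consist of the points of $R_0$ after $t$, those of $V_k$ after $t_k$ for $k<b$, and those of $N_k$ after $t_k$ for $k>b$. Sets of points are ordered by inclusion.

**LEMMA 3.6** *Given $\mathcal F_t$, the following hold.*

*(i) All components of $\xi$ and $\eta$ are independent, with the geometric and Poisson laws of Lemma 3.1.*

*(ii) The set of points of $C$ in $(0,t]$ is a nondecreasing function of $\xi$.*

*(iii) The time $\tau_t$ is a function of $(\xi,\eta)$ that is nonincreasing in $\xi$.*

PROOF. (i) By the strong Markov property, the clocks $N_k$ on $(t_k,\infty)$ are independent Poisson processes given $\mathcal F_t$. Start from $R_b=N_b$, and take $k=b-1,\dots,0$ in turn. Split the points of $R_{k+1}$ after $t_{k+1}$ at the time $t_k$. The first part is a component of $\xi$. Apply Lemma 3.1 to the second part and to $N_k$ on $(t_k,\infty)$. This replaces two members of an independent family by three independent functions of them: $W_k(t_k)$, the points of $V_k$ after $t_k$, and the points of $R_k$ after $t_k$. The final family is $(\xi,\eta)$.

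For (ii) and (iii) we use the following fact. In a queue with a fixed clock, adding initial customers or arrivals lowers the queue length at no time. It therefore enlarges the set of departure times.

(ii) We show by downward induction that the points of $R_k$ up to $t_k$ form a nondecreasing function of $\xi$. For $k=b$ they are known at time $t$. If the claim holds for $k+1$, then it holds for the points of $R_{k+1}$ up to $t_k$, because those in $(t_{k+1},t_k]$ are a component of $\xi$. Now read $W_k$ backward from $t_k$. Its initial value belongs to $\xi$, its arrivals are the points just mentioned, and its clock $N_k$ is known. Its departures are the points of $R_k$ up to $t_k$. The case $k=0$ is the claim.

(iii) Fix $\eta$. We show by upward induction that, for $k\le b$, the points of $R_k$ after $t_k$ form a nondecreasing function of $\xi$. For $k=0$ they belong to $\eta$. For the step, read $W_k$ forward from $t_k$. Its initial value belongs to $\xi$, its arrivals are the points of $R_k$, and its clock $V_k$ belongs to $\eta$. Its departures are the points of $R_{k+1}$ after $t_k$. Adding the component of $\xi$ on $(t_{k+1},t_k]$ completes the step.

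By (7), and because $t_j\le t_k$ for $j\ge k$, it follows that $S_k(u,r]$ is nondecreasing in $\xi$ whenever $k\le b$ and $u\ge t_k$. For $k>b$ and $u\ge t_k$, it depends only on $\eta$.

Now let $s<t\le r$. A route from $s$ to $r$ has a first index $k$ with $s_k\ge t_k$. Cut the route at station $k$ and time $u=\max\{s_{k-1},t_k\}$. The rings counted before the cut are known at time $t$, and the least count after the cut is $S_k(u,r]$. Thus $S_0(s,r]$ is a minimum of nondecreasing functions of $\xi$, and (iii) follows from (6). □

We use the Harris inequality in the following form [4; 8, Theorem 20.4]. Two nondecreasing functions of a family of independent real random variables and Poisson processes have nonnegative covariance, provided that one is bounded and the other is integrable.

**LEMMA 3.7** *At every opportunity $t$,*
$$p\Pr(\mathcal E_t,\ t\in\mathcal T_\Pi\mid\mathcal F_t)\ge\pi_t\Pr(t\in\mathcal T_\Pi\mid\mathcal F_t),$$
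$$h\,E[(\tau_t-t)\,\mathbb 1(t\in\mathcal T_H)\mid\mathcal F_t]\ge H_t\Pr(t\in\mathcal T_H\mid\mathcal F_t).$$

PROOF. Condition on $\mathcal F_t$. This fixes the earlier orders of both policies and the number $d=X_0^*(t)-X_0(t-)$. Since $\Lambda^*$ is nondecreasing, $M(t-)$ is the maximum of $C(s)-X_0(s)-\Lambda^*(s)$ over $s\in[0,t)$. Hence $t\in\mathcal T_\Pi$ if and only if there is an $s\in[0,t)$ such that
$$C(u,s]\ge d+X_0(s)-X_0^*(u)\quad\text{for all }u\in[0,s].$$
This event and the event (5) are preserved when points are added to $C$. By Lemma 3.6(ii), both are nondecreasing in $\xi$, and the Harris inequality gives the first claim.

For the second claim, condition also on $\eta$. Both $\tau_t$ and $\mathbb 1(t\in\mathcal T_H)$ are nonincreasing in $\xi$. The conditional probability that $t\in\mathcal T_H$ does not depend on $\eta$. Apply the Harris inequality and average over $\eta$. □

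It remains to control the units that are unsold at time $T$. Let $\nu=\sum_{k=1}^K1/\mu_k$.

**LEMMA 3.8** *Under $B$, the expected holding cost incurred after shifted time $T$ by the units ordered up to $T$ is bounded uniformly in $T$.*

PROOF. Suppose that $y$ units are unsold at an opportunity $t$. A new unit must wait for $y+1$ demands, so $H_t\ge h((y+1)/\mu_K-\ell)$. A critical opportunity is a point of $C$, so $\pi_t\le p\lambda/\mu_0$. Thus $a_t\le\lambda/(2\mu_0)$ whenever $y\ge y_0=\lceil\mu_K(\ell+2p/h)\rceil$. Generate the coins of $B$ from uniform variables. The orders placed when $y\ge y_0$ then belong to a Poisson process $A$ of rate $\lambda/2$ that is independent of $N_1,\dots,N_K$.

Let $\sigma$ be the time of the last order up to $T$ that was placed with $y<y_0$, or $0$ if there is none. Then $X_0(\sigma)\le X_K(\sigma)+y_0$. Cutting routes at $\sigma$ shows that $S_1(s,T]\ge S_1(s,\sigma]+S_1(\sigma,T]$ for $s\le\sigma$. By (2),
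$$Y:=X_0(T)-X_K(T)\le y_0+\max_{0\le s\le T}\{A(s,T]-S_1(s,T]\}.$$
The maximum is the content of an initially empty line fed by $A$. It is stochastically smaller than the equilibrium content, which is a sum of $K$ geometric variables with ratios at most $1/2$. So $E[Y^2]$ is bounded.

The shifted clocks after $T$ are independent of the shifted state at $T$. Given that state, the $Y$ units are all sold within expected time $\nu Y$. The cost in question is therefore at most $h\nu E[Y^2]$. □

**THEOREM 3.1** *Consider the model of Section 2, with Poisson demand, exponential stations, constant travel times and a common holding cost rate. For every policy $P$, the dual-balancing policy satisfies $\mathcal C(B)\le2\,\mathcal C(P)$.*

PROOF. Let $I_t$ indicate that $B$ accepts the opportunity $t$. By Lemmas 3.4, 3.5 and 3.8,
$$E\Big[h\int_0^T(X_0^*-X_K^*)\,dt+p\Lambda^*(T)\Big]+O(1)\ \ge\ E\sum_{t\le T}\Big[I_t\,h(\tau_t-t)\mathbb 1(t\in\mathcal T_H)+(1-I_t)\,p\,\mathbb 1(\mathcal E_t,\ t\in\mathcal T_\Pi)\Big].$$
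Given $\mathcal F_t$, the coin $I_t$ is independent of the clocks. By Lemma 3.7, the conditional expectation of each term is at least
$$a_tH_t\Pr(t\in\mathcal T_H\mid\mathcal F_t)+(1-a_t)\pi_t\Pr(t\in\mathcal T_\Pi\mid\mathcal F_t)=Z_t .$$
The right side is therefore at least $z(T)$. Lemma 3.3 completes the proof. □

**Three examples.** In each of them $h=1$ and there are no travel times.

*The factor 2 is tight for $B$.* Let $K=1$ and $\mu_1=1<\mu_0$. With $y$ units in stock, $H_t=y+1$, and $\pi_t=p\mu_0^{-(y+1)}$ by Lemma 4.1 below. As $\mu_0\to\infty$, the cost of $B$ tends to $2p/(p+1)$, while the cost of keeping one unit tends to $1$.

*Base-stock policies have no constant guarantee for $\mathcal C$.* Let $(\mu_0,\mu_1,\mu_2)=(p,1,2)$ with $p\ge4$. Accepting only when station 1 is empty costs at most $3$. Base-stock level $n$ gives a closed cyclic network whose stationary weights are $p^{-i}2^{-j}$, where $i$ is the shortfall from $n$ and $j$ is the shelf stock. The mean inventory is at least $n-1$, and station 1 is empty with probability at least $\frac38 2^{-n}$. The cost is at least $n-1+\frac38p2^{-n}\ge\log_2p-3$.

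*Minimizing cannot replace balancing.* Let $K=1$ and $\mu_0=\mu_1=1$, with $p$ an integer. Accepting when $H_t\le\pi_t$ is the individually optimal rule of Naor [14]. It has base-stock level $p$ and costs at least $p/2$, whereas level $\lceil\sqrt p\,\rceil$ costs $O(\sqrt p)$.

## 4. Computational Issues

The definition of $\pi_t$ involves the infinite future, but it reduces to a finite calculation. For each $k=1,\dots,b$, place *tokens* on leg $k$ as follows, with all choices independent. At the start of the leg, put a number of tokens that is at least $j$ with probability $(\lambda/\mu_{k-1})^j$. Along the leg, put a Poisson process of rate $\lambda$ per unit of travel time.

**LEMMA 4.1** *The ratio $\pi_t/p$ is the probability that, for every location on legs $1,\dots,b$ and at stations $1,\dots,b$, there are strictly more tokens than units at or upstream of that location. If $b=0$, then $\pi_t=p$.*

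PROOF. If $b=0$, then $C=N_0$ and (5) always holds. Let $b\ge1$, and evaluate $X_0(t)$ before the decision. Put $F_k(v)=\max_{u\le v}\{R_k(u)-X_{k-1}(u)\}$. Split the maximum in (4) at $v$ and use (1). This gives
$$F_k(v)=\max\{R_k(v)-X_k(v),\ F_{k+1}(v)\},$$
with the second term absent for $k=b$. The same splitting at station $0$ gives
$$R_0(0)+\Lambda(t-)=\max\{R_0(t)-1-X_0(t),\ F_1(t)\}.$$
So $t$ is critical if and only if $R_0(t)-X_0(t)>F_1(t)$.

Expanding successively at $t_1,\dots,t_b$ shows that $F_1(t)$ is the largest of the numbers
$$R_k(u)-X_{k-1}(u)\quad(t_k\le u\le t_{k-1}),\qquad R_k(t_k)-X_k(t_k),\qquad k=1,\dots,b.$$
The first kind corresponds to the location on leg $k$ at travel time $t_{k-1}-u$ from its start. The second corresponds to station $k$. The numbers of units upstream are $X_0(t)-X_{k-1}(u)$ and $X_0(t)-X_k(t_k)$, respectively. Finally,
$$R_0(t)-R_k(u)=\sum_{j<k}W_j(t_j)+\sum_{1\le j<k}R_j(t_j,t_{j-1}]+R_k(u,t_{k-1}].$$
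By Lemma 3.6(i), these differences have the joint law of the token counts. □

Suppose that $y$ units are unsold. The condition of the lemma needs checking at $O(K+y)$ locations, and the token count can be truncated at $y+1$. Successive convolutions give $\pi_t$ in $O((K+y)(y+1)^2)$ operations. Here an arithmetic operation, an exponential or a random draw counts as one operation.

The quantity $H_t$ can be estimated by simulating $y+1$ units through the line, at a cost of $O(K(y+1))$ per run. The new unit waits only while some unit is being served, so the result of a run has second moment at most $2(h\nu(y+1))^2$. Let $\hat H$ be the larger of $h\nu$ and the mean of $\lceil2(y+1)^2/\delta^2\rceil$ runs. Since $H_t\ge h\nu$, we have $E|\hat H-H_t|\le\delta h\nu$.

Using $\hat H$ in place of $H_t$ amounts to accepting with probability $\bar a=E[\pi_t/(\pi_t+\hat H)]$, where the expectation is over the runs. By Jensen's inequality in the denominator,
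$$\left|\frac{(1-\bar a)\pi_t}{\bar aH_t}-1\right|=\frac{\big|E[(\hat H-H_t)/(\pi_t+\hat H)]\big|}{H_t\,E[1/(\pi_t+\hat H)]}\le\frac{\delta h\nu}{H_t}\cdot\frac{\pi_t+E\hat H}{\pi_t+h\nu}\le\delta(1+\delta).$$
So the two expected costs of each decision agree within a factor $1+O(\delta)$. Lemmas 3.4–3.7 do not use the acceptance probability, and Lemma 3.8 holds with a larger $y_0$. This implies the following theorem.

**THEOREM 4.1** *In the model of Section 2, for $0<\delta\le1/4$, the sampled dual-balancing policy has a guarantee of $2+O(\delta)$. It uses only the current state, and it takes $O(K(y+1)^3/\delta^2)$ operations per decision when $y$ units are unsold.*

## 5. Extensions

### 5.1 Unrestricted Ordering and Fixed Costs

Remove station $0$, and allow an order of any integer size at any time, at a fixed cost $\kappa\ge0$ that is included in $\mathcal C$. Assume that $L_1>0$. Define $\lambda$ and $b$ over stations $1,\dots,K$, put $R_0=R_1$, and omit $N_0$, $W_0$ and $V_0$. If $K=1$, Equation (8) reads $X_K=G$.

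Let $\mathcal E_t$ now be the event that the hidden shelf is empty just before $t$:
$$\mathcal E_t=\{C(t-)-C(s)\ge X_0(t-)-X_0(s)\text{ for all }s\in[0,t)\}.$$
Put $\pi_t=p\lambda\Pr(\mathcal E_t\mid\mathcal F_t)$, and let $H_t(q)$ be the expected holding cost of $q$ units ordered at $t$. In the spirit of the randomized policy of Levi and Shi [13], place orders at rate
$$\pi_t/\max\{\kappa,H_t(1)\}.$$
If $H_t(1)\ge\kappa$, order one unit and put $q_t=0$. Otherwise let $q_t$ be the largest $q$ with $H_t(q)\le\kappa$, and randomize between the sizes $q_t$ and $q_t+1$ so that the expected holding cost of the order is $\kappa$.

**THEOREM 5.1** *In this model, the policy has a guarantee of 2 if $\kappa=0$, and of 3 if $\kappa>0$.*

PROOF. Lemma 3.6 holds at each fixed time $t$, with the same proof, and part (iii) applies to each unit of a batch. In particular, the points of $C$ after $t$ form a Poisson process independent of $\mathcal F_t$ and of the past of $C$. Since $L_1>0$, with probability 1 no order coincides with a point of $C$. Hence $pE[\Lambda(T)]=\int_0^TE[\pi_t]\,dt=:z(T)$. The orders up to $T$ have expected holding cost $z(T)$. Their expected fixed cost is at most $z(T)$, and is zero if $\kappa=0$.

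Classify the times by $\Delta_t=X_0^*(t-)-X_0(t-)-M(t-)$.

(i) If $\Delta_t\le0$, Lemma 3.5 charges the losses of the hidden shelf to $\Lambda^*$.

(ii) If $0<\Delta_t\le q_t$, charge the fixed cost of an order to the latest order of $P$. Afterward $\Delta\le0$ until $P$ orders again, so no order of $P$ is charged twice.

(iii) If $\Delta_t>q_t$, Lemma 3.4 matches every unit of an order.

As in Lemma 3.7, event (i) and $\mathcal E_t$ are nondecreasing in $\xi$, while event (iii) and the holding cost are nonincreasing in $\xi$. In each of the three cases, the expected charge therefore accrues at a rate of at least $\pi_t$ times the conditional probability of the case. The total expected charge is at least $z(T)$.

Batch sizes are bounded because $H_t(q)\ge qh\nu$. When many units are unsold, the policy orders single units at rate at most $\lambda/2$. So Lemma 3.8 holds with a larger constant, and the proof ends as for Theorem 3.1. □

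### 5.2 General Capacities and Several Echelons

We now consider periods $r=1,\dots,T$, integer travel times and divisible units. The system starts empty. In each period, stations $0,\dots,K-1$ act in that order, and then the demand $D_r$ is served from the shelf as far as possible. The policy chooses how much each of these stations processes, subject to its stock and a finite random capacity. Station $0$ has unlimited stock.

The capacities are exogenous and otherwise arbitrary. They may be nonstationary, correlated and partly announced in advance. The exogenous information $\mathcal F_r$ includes the current capacities and all past capacities and demands. The demands are i.i.d. with finite mean, and $(D_r,\dots,D_T)$ is independent of $\mathcal F_r$.

A unit processed at station $k$ incurs an *echelon holding cost* $e_k\ge0$ in every period from then through its sale, also while in transit. Its total rate is then $h_k=e_0+\dots+e_k$. Let $m$ be the number of stations with $e_k>0$. The objective is the total expected holding and lost-sales cost.

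**The policy.** Shift time as before, so that *step* $(k,t)$ takes place in period $r=t+\ell_k$. Let $N_k$ be the cumulative capacity, and $N_K$ the cumulative demand. Processing at $t>n=T-\ell$ is useless, and the policy does none. Put $R_K=N_K$, define $R_k$ for $k<K$ by (4) with $s\le n$, and let
$$\Lambda_k(t)=\max_{0\le s\le t}\{R_k(s)-X_k(s)\}.$$
Then $\Lambda_K$ counts the lost sales after the first $\ell$ periods. Let $\bar q$ be the largest feasible quantity at step $(k,t)$, and put
$$\Lambda_k^-(t)=\max\{\Lambda_k(t-1),\ R_k(t)-X_k(t-1)-\bar q\}.$$
Processing $q$ gives $\Lambda_k(t)=\Lambda_k^-(t)+\phi_{kt}(q)$, where
$$\phi_{kt}(q)=\big(R_k(t)-X_k(t-1)-q-\Lambda_k^-(t)\big)^+$$
is the loss forced by the decision.

The *position* of station $k$ is the quantity that it has processed and that is still unsold. For $y>0$, let
$$g_r(y)=\sum_{j=r}^T\Pr(D_r+\dots+D_{j-1}<y),\qquad J_r(y)=\int_0^yg_r(x)\,dx .$$
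Under any policy, a unit with a quantity $y$ ahead of it in period $r$ stays for at least $g_r(y)$ periods in expectation. Define the *ceiling* $\bar y_{kr}=\sup\{y>0:e_kg_r(y)\le p\}$, with $\sup\emptyset=0$. It is nondecreasing in $r$.

If $e_k=0$, station $k$ processes $\bar q$. Otherwise, at position $y$, it finds the $q'\in[0,\bar q]$ with
$$e_k\big(J_r(y+q')-J_r(y)\big)=p\,E[\phi_{kt}(q')\mid\mathcal F_r],\tag{9}$$
and processes $\min\{q',\bar y_{kr}-y\}$. The solution exists by continuity, since $\phi_{kt}(\bar q)=0$. Call the step *balanced* if it processes $q'$. Let $U$ be the total quantity of lost sales under this policy.

**LEMMA 5.1** *For each station $k$, the expected echelon holding cost is at most $2pE[U]$.*

PROOF. Let $y_r$ and $Y_r$ be the position before and after the decision of period $r$, and let $U_r$ be the lost sales in that period. We have
$$J_r(Y_r)=Y_r+E[J_{r+1}((Y_r-D_r)^+)\mid\mathcal F_r],\qquad J_{T+1}=0.$$
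The next position $y_{r+1}$ exceeds $(Y_r-D_r)^+$ by at most $U_r$, and it does not exceed the ceiling. Therefore
$$e_kE[Y_r]\le e_kE[J_r(Y_r)-J_{r+1}(y_{r+1})]+pE[U_r].$$
Sum over $r$ and use (9), which becomes "$\le$" at an unbalanced step. The echelon holding cost is at most $pE[\sum_t\phi_{kt}]+pE[U]$.

Now $\sum_t\phi_{kt}\le\Lambda_k(n)$. Since $X_{k+1}(s)\le X_k(s)\le X_k(u)+N_k(u,s]$, Equation (4) gives $\Lambda_k(n)\le\Lambda_{k+1}(n)\le\dots\le\Lambda_K(n)\le U$. □

Compare the policy with an arbitrary policy $P$, and put $\Delta_k(t)=\Lambda_k(t)-\Lambda_k^*(t)$. The next lemma says that passing through a station does not increase the excess loss.

**LEMMA 5.2** *We have $\Lambda_k^-(t)-\Lambda_k^*(t)\le\max\{\Delta_k(t-1),\Delta_{k-1}(t)\}$, with the second term absent for $k=0$.*

PROOF. If capacity determines $\bar q$, then $\Lambda_k^-(t)=\Lambda_k(t-1)$, because $R_k(t-1,t]\le N_k(t-1,t]$.

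Otherwise $X_k(t-1)+\bar q=X_{k-1}(t)$. Let $w=R_{k-1}(t)-R_k(t)\ge0$. For $u\le t$, let $s$ attain the maximum that defines $R_{k-1}(u)$. If $s\le t$, then
$$R_{k-1}(u)-X^*_{k-1}(u)\le R_k(s)-X^*_k(s).$$
If $s>t$, the same quantity is at most $w+R_k(t)-X_k^*(t)$. Hence $\Lambda^*_{k-1}(t)\le w+\Lambda_k^*(t)$, and
$$R_k(t)-X_{k-1}(t)\le\Lambda_{k-1}(t)-w\le\Lambda_k^*(t)+\Delta_{k-1}(t).\qquad\square$$

**LEMMA 5.3** *The expected total cost of $P$ is at least $pE[U]$.*

PROOF. Go through the steps in the order in which they occur, and maintain a number $M$, initially $0$. Before each step, raise $M$ if necessary to the amount by which the cumulative sales of $P$ exceed ours. At a step $(k,t)$ with $e_k>0$, let $d=X_k^*(t)-X_k(t)-M$. If $d\le0$, do nothing. If $d>0$, there are two cases.

(i) If the step is balanced, record the *charge* $\phi_{kt}$, and mark the units of $P$ with indices in $(X_k(t-1)+M,\ X_k(t)+M]$.

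(ii) Otherwise, record the charge $d$, mark the units in $(X_k(t)+M,\ X_k^*(t)]$, and then raise $M$ by $d$.

The case and the marked interval are determined by the current information. The intervals marked at one station are disjoint, and $P$ has already processed their units at that station. The quantity ahead of unit $x$ of $P$ is at least $x-M$ minus our cumulative sales.

In case (i), the expected remaining echelon cost of the marked units is therefore at least the left side of (9). In case (ii), our position equals the ceiling, so that cost is at least $pd$. Thus $p$ times the expected sum of the charges is at most the expected holding cost of $P$.

Let $\Gamma$ be the sum of the charges recorded so far. We claim that $M\le\Gamma$ throughout, and that $\Delta_k(t)\le\Gamma$ after step $(k,t)$. Initially all these quantities are zero. The difference in cumulative sales is an earlier value of $\Delta_K$, and case (ii) raises $M$ and $\Gamma$ equally. So the first inequality is preserved.

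For the second, Lemma 5.2 gives $\Lambda_k^-(t)\le\Lambda_k^*(t)+\Gamma$ before the step. This suffices in case (i), and also when $\phi_{kt}=0$, as at the shelf and at stations with $e_k=0$. In the remaining cases, $X_k(t)\ge X_k^*(t)-M$ after the step, so
$$R_k(t)-X_k(t)\le\Lambda^*_k(t)+M\le\Lambda_k^*(t)+\Gamma .$$
This proves the claim. At the end, $U-U^*=\Delta_K(n)\le\Gamma$, and the lemma follows. □

By Lemma 5.1, the policy costs at most $(2m+1)pE[U]$. Lemma 5.3 now gives the following theorem.

**THEOREM 5.2** *Consider a periodic-review serial lost-sales system that starts empty, with i.i.d. demands, arbitrary exogenous capacities, constant travel times, and nonnegative echelon holding costs that are also charged in transit. If $m$ of these costs are positive, then the policy above has a guarantee of $2m+1$ on the total expected cost. With a common holding cost rate, the guarantee is 3 for any number of stations.*

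If $h_0>0$, we may round each $h_k$ up to $h_0$ times a power of 2, which at most doubles the cost of any policy. The policy for the rounded rates has a guarantee of $6+4\lceil\log_2(h_{K-1}/h_0)\rceil$.

We do not know whether there is an efficient policy whose guarantee is independent of both $m$ and the holding cost rates. It is also open whether the factor 2 of Theorem 3.1 can be achieved for non-exponential stations.
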